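\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.25in]{geometry}
\usepackage[most]{tcolorbox}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtcolorbox{bluebox}{colback=blue!5,colframe=blue!30!gray,boxrule=0.5pt,top=1mm,bottom=1mm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{illustration}{Illustration}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\fS}{\mathfrak{S}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\Tr}{Trace}

\title[Invariant kernels: short proofs]{Invariant kernels: short proofs of the rank bound and its consequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

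\begin{document}

\begin{abstract}
Symmetry can make a kernel matrix have low rank. D\'iaz, Drusvyatskiy, Kendrick, and Thomas proved that the rank of an invariant polynomial kernel of degree $m$ is at most the dimension of the space of invariant polynomials of degree at most $m$. We prove their theorem in a few lines, and without matrices, by freezing one argument of the kernel. We also give short proofs of the results they build on it: the bound stabilizes for vectors, sets, graphs, and point clouds, and least squares is minimax optimal across dimensions. The arguments use no representation stability, no fundamental theorem of invariant theory, and no posterior computation. For point clouds, they lower the threshold for stabilization from $2m$ points to $m$.
\end{abstract}

\maketitle

\section{Introduction}

Many data sets carry information that a learning method ought to ignore, such as the order in which a set is listed, the labels of the vertices of a graph, or the orientation of a point cloud. A kernel method can be made to ignore it by using an invariant kernel. D\'iaz, Drusvyatskiy, Kendrick, and Thomas \cite{DDKT} showed that this choice also brings a computational gain: the rank of an invariant polynomial kernel often stays bounded as the dimension of the data grows. This note gives a more direct route to their results.

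To fix ideas, let a group $G$ act linearly on a finite-dimensional real vector space $V$. A \emph{polynomial kernel of degree $m$} is a symmetric polynomial function $K\colon V\times V\to\R$ with degree $m$ in either argument. It is \emph{$G$-invariant} if $K(gx,hy)=K(x,y)$ for all $g,h\in G$ and $x,y\in V$. Its \emph{rank} is the least $r$ for which there are functions $\varphi_i,\psi_i\colon V\to\R$ with
\begin{equation}\label{eq:factor}
K(x,y)=\sum_{i=1}^r\varphi_i(x)\psi_i(y)\qquad\forall x,y\in V.
\end{equation}
We write $\R[V]_m$ for the polynomials of degree at most $m$, and $\R[V]_m^G$ for the invariant ones.

\subsection{Summary of results}
The main theorem of \cite{DDKT}, numbered 2.7 there, states that every $G$-invariant polynomial kernel of degree $m$ obeys
\begin{equation}\label{eq:main}
\rank K\le\dim(\R[V]_m^G),
\end{equation}
and that the right side can be computed by averaging any basis of $\R[V]_m$ over $G$. The original proof represents $K$ by a coefficient matrix $C$, averages the basis, expresses the averages in a second basis through a matrix $B$, and factors $BCB^\top$. None of these steps is needed for \eqref{eq:main}. The following is a complete proof of it, valid for an arbitrary group.

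\begin{bluebox}
\itshape For each $y$, the function $K(\cdot,y)$ lies in $\R[V]_m^G$. Expanding it in a fixed basis $\varphi_1,\dots,\varphi_r$ of that space, with coefficients $\psi_i(y)$, gives \eqref{eq:factor}.
\end{bluebox}

The full statement, with the claim about averaging, is Theorem~\ref{thm:main}. The rest of the note treats its applications. Throughout them, $m\ge1$ and $k\ge 1$ are fixed, and $W_d:=\R[V_d]_m^{G_d}$. For a partition $\alpha\vdash j$, let $\mu_i(\alpha)$ be the number of parts equal to $i$, and let $q_\alpha$ be the number of symmetric matrices of nonnegative integers whose vector of row sums is $\alpha$. The number of partitions of $j$ is $p(j)$, and $p(0)=q_\emptyset=1$.

\medskip\noindent\textbf{Functions on vectors, sets, graphs, and point clouds.}
The following four estimates are \cite[Examples 1.1--1.4]{DDKT}.

\begin{bluebox}
\begin{example}[Permutations]\label{ex:perm}
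Let $G_d=\fS_d$ permute the coordinates of $V_d=\R^d$. For $d\ge D:=m$, we have $\dim W_d=\sum_{j=0}^m p(j)$.
\end{example}

\begin{example}[Set-permutations]\label{ex:set}
Let $G_d=\fS_d$ permute the rows of matrices in $V_d=\R^{d\times k}$. For $d\ge D:=m$, we have
\[
\dim W_d=\sum_{j=0}^m\sum_{\alpha\vdash j}\prod_{i=1}^j\binom{\binom{i+k-1}{i}+\mu_i(\alpha)-1}{\mu_i(\alpha)}.
\]
\end{example}

\begin{example}[Graphs]\label{ex:graph}
Let $G_d=\fS_d$ act by conjugation on the space $V_d$ of symmetric $d\times d$ matrices. Then $\dim W_d$ is constant for $d\ge D:=2m$, and is at most $\sum_{j=0}^m\sum_{\alpha\vdash 2j}q_\alpha$.
\end{example}

\begin{example}[Point clouds]\label{ex:cloud}
Let $G_d=\fS_d\times O(k)$ act on $V_d=\R^{d\times k}$ by $X\mapsto PXU^\top$. Then $\dim W_d$ is constant for $d\ge D:=m$, and is at most $\sum_{j=0}^{\lfloor m/2\rfloor}\sum_{\alpha\vdash 2j}q_\alpha$.
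\end{example}
\end{bluebox}

In \cite{DDKT}, the last example is stated for $d\ge 2m$.

\medskip\noindent\textbf{Free bases.}
Zero padding identifies $V_d$ with a subspace of $V_e$ for $e\ge d$. The projection between polynomial spaces used in \cite{DDKT} is then restriction to $V_d$, and it maps $W_e$ into $W_d$. The next result contains \cite[Theorem 1.6]{DDKT}.

\begin{bluebox}
\begin{theorem}[Polynomial basis across dimensions]\label{thm:free}
In each of the four examples, restriction $W_e\to W_d$ is an isomorphism whenever $e\ge d\ge D$. Consequently, there are $f_1^{(d)},\dots,f_r^{(d)}\in W_d$ that form a basis of $W_d$ for all $d\ge D$ and satisfy $f_i^{(d+1)}|_{V_d}=f_i^{(d)}$ for all $d\ge 1$.
\end{theorem}
\end{bluebox}

Such a family is called a \emph{free basis}. The original proof checks finite generation in each example, invokes a stability theorem, and then compares dimensions. We check the isomorphism directly, before counting anything.

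\medskip\noindent\textbf{Generalization across dimensions.}
A free basis lets a single coefficient vector describe an invariant polynomial in every dimension. Least squares estimates this vector with exactly the minimax excess risk under Gaussian noise \cite[Theorems 6.1 and 6.2]{DDKT}. We recover this in Theorem~\ref{thm:minimax}, where the lower bound takes one application of the Cauchy--Schwarz inequality.

\medskip\noindent\textbf{Outline.}
After a review of earlier work, Section~\ref{sec:rank} proves the main theorem. Section~\ref{sec:examples} proves Theorem~\ref{thm:free} and verifies the examples. Section~\ref{sec:regression} treats regression, with the proof given in Appendix~\ref{app:regression}. The character formulas and operation counts of \cite{DDKT} are separate results, which we do not revisit.

\subsection{Related literature}
Apart from the threshold for point clouds, the theorems and examples here are due to \cite{DDKT}. The tools are classical, and the contribution lies in the shorter route.

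\emph{Rank of kernels.}
The closest earlier proof is \cite[Appendices A.2 and A.3]{DDKT}. Altschuler and Parrilo \cite{AP} identified the rank of a polynomial kernel with that of its coefficient matrix, and Klus et al.\ \cite{KGNN} obtained the bound for coordinate permutations. Our argument is the description of matrix rank by the column space, applied to a function of two variables; see Neuman \cite{Neuman} for factorizations \eqref{eq:factor} on arbitrary sets. The claim about averaging is the usual projection property of the Reynolds operator, and there our reasoning agrees with \cite{DDKT}.

\emph{Stabilization of invariants.}
Comparing orbits of monomials under restriction is how the ring of symmetric functions is built \cite[Section I.2]{Macdonald}. The same comparison appears in \cite[Proposition 7.1]{DDKT}, where stability is a hypothesis. Levin and Chandrasekaran \cite{LC} give a general treatment through representation stability. Tahmasebi and Weber \cite{TW} use orbit counts for sets and graphs in their study of size generalization.

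\emph{Orthogonal invariants.}
The bound for point clouds in \cite{DDKT} relies on the first fundamental theorem for $O(k)$ \cite{Weyl}. Proofs of that theorem by averaging are known; see Kunisky, Moore, and Wein \cite[Appendix A]{KMW}. So is its link with Gaussian moments: Munthe-Kaas, Verdier, and Vilmart \cite{MVV} deduce Isserlis' formula from it. Lemma~\ref{lem:gauss} is a variation on these ideas that uses the link in the opposite direction.

\emph{Minimax lower bounds.}
Following Mourtada \cite{Mourtada}, the proof in \cite{DDKT} computes a posterior mean and its risk. Ours is the Gaussian case of the argument behind the van Trees inequality \cite{GL}, with Zellner's $g$-prior \cite{Zellner}, and with independence in place of integration by parts. Liu et al.\ \cite{LZCF} use a van Trees type bound for regression under covariate shift.

\section{Polynomial kernels and their rank}\label{sec:rank}

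\subsection{Group invariance and symmetrization}
We work in the setting of \cite[Section 2]{DDKT}.

\begin{assumption}\label{ass}
A compact Hausdorff group $G$ acts linearly and continuously on $V$, the function $K$ is a polynomial kernel of degree $m$ on $V$, and $f_1,\dots,f_N$ is a basis of $\R[V]_m$.
\end{assumption}

Let $\E_g$ denote integration against the right Haar probability measure on $G$, and put
\[
f^*(x):=\E_g f(gx),\qquad K^*(x,y):=\E_g\E_h K(gx,hy).
\]
Averaging does not change a function or kernel that is already invariant.

\subsection{Invariant polynomials and kernel rank}

\begin{theorem}[Rank and polynomial invariants]\label{thm:main}
Under Assumption~\ref{ass}, we have
\[
\rank K^*\le\dim\left(\Span\{f_1^*,\dots,f_N^*\}\right)=\dim(\R[V]_m^G).
\]
In particular, if $K$ is $G$-invariant, then the same bound holds for $\rank K$.
\end{theorem}

\begin{proof}
Set $W=\R[V]_m^G$. If $f\in\R[V]_m$, then $f^*\in W$: the coefficients of $x\mapsto f(gx)$ are continuous in $g$ and can be averaged one by one, and the measure is right invariant. The linear map $f\mapsto f^*$ also fixes each element of $W$, so its image $\Span\{f_1^*,\dots,f_N^*\}$ equals $W$.

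For each $y$, the function $K^*(\cdot,y)$ equals $f^*$ for $f=\E_hK(\cdot,hy)\in\R[V]_m$, and so lies in $W$. Expanding it in a fixed basis $\varphi_1,\dots,\varphi_r$ of $W$ gives $K^*(x,y)=\sum_{i=1}^r\varphi_i(x)\psi_i(y)$. Hence $\rank K^*\le r=\dim W$.
\end{proof}

In \cite{DDKT}, the invariance of $K$ is stated with the bound in the introduction, but is left implicit in Theorem 2.7. One must either assume it or pass to $K^*$, as the next illustration shows. Theorem~\ref{thm:main} covers both readings.

\begin{illustration}
Let $G=\{\pm1\}$ act on $\R$, and take $K(x,y)=1+xy$. The space $\R[V]_1^G$ consists of the constants, and $K^*=1$ has rank one. The kernel $K$ has rank two, because its matrix at the points $0$ and $1$ is invertible.
\end{illustration}

\section{The four examples}\label{sec:examples}

In the first three examples, the group permutes the monomials of degree at most $m$. An element of $W_d$ is therefore a choice of one coefficient for each orbit of these monomials, and $\dim W_d$ is the number of orbits. We write $[d]=\{1,\dots,d\}$.

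\subsection{Proof of Theorem~\ref{thm:free}}
Let $e\ge d\ge D$, and begin with the first three examples. A monomial on $V_e$ of degree at most $m$ involves at most $D$ of the indices permuted by $\fS_e$, since each variable involves one index, or at most two in the case of graphs. Restriction to $V_d$ keeps the monomials whose indices lie in $[d]$ and sends the others to zero. Every $\fS_e$-orbit contains a surviving monomial, because $d\ge D$. The survivors in that orbit form a single $\fS_d$-orbit, because a bijection between two subsets of $[d]$ extends to a permutation of $[d]$. Restriction thus matches the orbits one to one and preserves their coefficients, so it is an isomorphism.

For point clouds, the case of sets shows that each $f\in W_d$ has a unique $\fS_e$-invariant extension $F\in\R[V_e]_m$. For $U\in O(k)$, the polynomial $X\mapsto F(XU)$ is another such extension, and so equals $F$. Hence $F\in W_e$, and restriction is again bijective.

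To obtain a free basis, take any basis of $W_D$, extend it uniquely to each $d>D$, and restrict it to each $d<D$.\qed

\medskip
The dimensions are therefore constant for $d\ge D$, and it remains to estimate them.

\subsection{Verification of Examples~\ref{ex:perm} and~\ref{ex:set}}
An orbit is specified by the multiset of nonzero rows of a $d\times k$ exponent matrix. When $d\ge m$, every such multiset with total sum $j\le m$ occurs. Its row sums form a partition $\alpha\vdash j$. Given $\alpha$, we choose for each $i$ a multiset of $\mu_i(\alpha)$ rows from the $\binom{i+k-1}{i}$ possible rows with sum $i$. This gives the formula in Example~\ref{ex:set}. For $k=1$ every factor equals one, which gives Example~\ref{ex:perm}.

\subsection{Verification of Example~\ref{ex:graph}}
Encode a monomial $\prod_{i\le l}x_{il}^{b_{il}}$ of degree $j$ by the symmetric matrix with off-diagonal entries $b_{il}$ and diagonal entries $2b_{ii}$. Relabel the indices so that the row sums are nonincreasing, and delete the zero rows and columns. The result is counted by $q_\alpha$ for some $\alpha\vdash 2j$, and it determines the orbit. The stated bound follows for every $d$.

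\subsection{Verification of Example~\ref{ex:cloud}}
By the bound for graphs, it suffices to prove the next lemma. We use Isserlis' formula \cite{Isserlis}: for centered jointly Gaussian variables, $\E[\xi_1\cdots\xi_j]$ is the sum, over all partitions of $[j]$ into pairs, of the products $\prod_{\{a,b\}}\E[\xi_a\xi_b]$.

\begin{lemma}[From point clouds to graphs]\label{lem:gauss}
For every $d$, the point cloud invariants of degree at most $m$ embed linearly into the graph invariants of degree at most $\lfloor m/2\rfloor$.
\end{lemma}

\begin{proof}
Given a point cloud invariant $f$ and a positive semidefinite $d\times d$ matrix $A$, set $\tilde f(A)=\E f(\Xi)$, where $\Xi$ has $k$ independent $N(0,A)$ columns. By Isserlis' formula, $\tilde f$ is given by a polynomial of degree at most $\lfloor m/2\rfloor$, which is unique because the positive semidefinite cone has nonempty interior. It is $\fS_d$-invariant, since $P\Xi$ has $N(0,PAP^\top)$ columns.

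Suppose that $\tilde f=0$. Let $Z$ be a $k\times k$ standard Gaussian matrix with polar decomposition $Z=QU$, so that $U$ is orthogonal and $Q$ is almost surely positive definite. Then
\[
\E f(XQ)=\E f(XZ)=\tilde f(XX^\top)=0\qquad\forall X\in\R^{d\times k}.
\]
Scaling $X$ shows that $\E h(XQ)=0$ for each homogeneous component $h$ of $f$. Write $h(X)=\langle t,X^{\otimes j}\rangle$. After an orthogonal projection, we may assume that $t$ lies in the span of the tensors $X^{\otimes j}$. The operator $L\colon X\mapsto XQ$ is positive definite for the Frobenius inner product, and hence so is $M=\E[L^{\otimes j}]$. Since $\langle t,MX^{\otimes j}\rangle=\E h(XQ)=0$ for all $X$, we get $\langle t,Mt\rangle=0$, and so $t=0$. Thus $f=0$, and the linear map $f\mapsto\tilde f$ is injective.
\end{proof}

\section{Generalization of polynomial regression across dimensions}\label{sec:regression}

Fix a free basis, and for $x\in V_d$ let $\varphi(x)=(f_1^{(d)}(x),\dots,f_r^{(d)}(x))^\top$. Nothing below depends on how $\varphi$ arises, so any sequence of spaces with a free basis is allowed. Fix training inputs $S=(x_1,\dots,x_n)$ and a finite nonempty list $T$ of test inputs, in arbitrary dimensions. As in \cite{DDKT}, assume that the matrix $\Phi\in\R^{n\times r}$ with rows $\varphi(x_i)^\top$ has rank $r$. We observe
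\[
Y=\Phi\alpha+\varepsilon,
\]
where $\alpha\in\R^r$ is unknown and the entries of $\varepsilon$ are i.i.d.\ with mean zero and variance $\sigma^2$. Define
\[
\Sigma_S=\frac1n\Phi^\top\Phi,\qquad
\Sigma_T=\frac1{|T|}\sum_{x\in T}\varphi(x)\varphi(x)^\top,\qquad
\langle u,v\rangle_T=u^\top\Sigma_Tv,
\]
and let $\|\cdot\|_T$ be the associated seminorm. The test labels follow the same model with independent noise. An estimator $a(Y)$ therefore has mean squared test error $\sigma^2+\E\|a(Y)-\alpha\|_T^2$, while the best fixed coefficient vector has error $\sigma^2$. The difference $\E\|a(Y)-\alpha\|_T^2$ is the \emph{excess risk}.

\begin{theorem}[Minimax optimality across dimensions]\label{thm:minimax}
For every $\alpha$, the least squares estimator $\widehat\alpha=(\Phi^\top\Phi)^{-1}\Phi^\top Y$ is unbiased and has excess risk
\[
\rho:=\frac{\sigma^2}{n}\Tr\left(\Sigma_S^{-1}\Sigma_T\right).
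\]
If the noise is Gaussian, then $\inf_a\sup_\alpha\E\|a(Y)-\alpha\|_T^2=\rho$, where the infimum is over all estimators.
\end{theorem}

The proof, in Appendix~\ref{app:regression}, draws $\alpha$ at random and correlates the error of the estimator with a vector that is independent of the data.

\section{Conclusion}
An invariant polynomial kernel has low rank because all of the functions $K(\cdot,y)$ lie in one small space. For vectors, sets, graphs, and point clouds, that space stabilizes because a monomial of bounded degree involves boundedly many indices. Regression across dimensions is then a linear model with a fixed number of parameters, and its minimax risk follows from the Cauchy--Schwarz inequality.

\appendix

\section{Proof of Theorem~\ref{thm:minimax}}\label{app:regression}

Put $H=(\Phi^\top\Phi)^{-1}\Phi^\top$, so that $H\Phi=I$, $HH^\top=(n\Sigma_S)^{-1}$, and $HH^\top\Phi^\top=H$. The error $\widehat\alpha-\alpha=H\varepsilon$ has mean zero, and $\E\|H\varepsilon\|_T^2=\sigma^2\Tr(HH^\top\Sigma_T)=\rho$.

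Now let the noise be Gaussian, and let $a$ be an estimator with worst-case excess risk $R<\infty$. We must show that $R\ge\rho$, and may assume $\rho>0$. Take $s>0$ and an independent copy $\varepsilon'$ of $\varepsilon$, and set
\[
\alpha=s^{-1}H\varepsilon',\qquad Y=\Phi\alpha+\varepsilon,\qquad u=H(\varepsilon-s\varepsilon').
\]
Conditioning on $\alpha$ gives $\E\|a(Y)-\alpha\|_T^2\le R$, so in particular $\E\|a(Y)\|_T^2$ is finite. The pair $(u,Y)$ is centered Gaussian with $\E[uY^\top]=\sigma^2(H-HH^\top\Phi^\top)=0$. Hence $u$ is independent of $Y$, and
\[
\E\langle a(Y)-\alpha,u\rangle_T=-\E\langle\alpha,u\rangle_T=\E\|H\varepsilon'\|_T^2=\rho.
\]
Since $\E\|u\|_T^2=(1+s^2)\rho$, the Cauchy--Schwarz inequality yields $\rho^2\le R(1+s^2)\rho$. Letting $s\to0$ gives $R\ge\rho$.\qed

\end{document}
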